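# A Conservation Law for Observational Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on finitely many levels can come to rely on the level-specific part of its observation. Song, Jiang, Tu, Du and Neyshabur (2020) computed the resulting generalization error exactly for gradient descent on a one-step linear quadratic regulator (LQR). We give a short proof of their theorem. In suitable coordinates, each gradient step changes the weight on the shared features by the sum of its changes to the level-specific weights. This *conservation law* determines the limit after a single division by $m+1$, where $m$ is the number of levels. The error formula then follows by adding variances.

## 1 Introduction

In reinforcement learning, levels with identical dynamics may look different, and an agent can fit their appearance at the expense of its test performance. Song et al. (2020) named this *observational overfitting*. Their main theoretical result (Theorem 1, Appendix A.4) quantifies it for the one-step LQR. The expected test cost is the cost of the minimum-norm solution plus an explicit term caused by random initialization.

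Their proof, the only earlier one that we know, stacks the training levels into a block matrix and finds its pseudoinverse through the matrix inversion formula. It then computes the projector onto the row space, unrolls gradient descent into matrix powers, expands the limiting cost into traces, and averages the projector over the levels. None of these steps is needed here.

This paper makes two contributions:

1. We prove the full theorem, including the interpretation of its two terms, from an invariant that is visible in a single gradient step.
2. The same proof gives the formula for every fixed family of mutually orthogonal levels. It does not require the state dimension to divide the noise dimension.

Section 2 gives an example, discusses earlier work and fixes the model. Section 3 states and proves the theorem. Appendix A.1 determines the step sizes for which its convergence hypothesis holds.

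## 2 Motivation and Related Work

The mechanism already appears with one level and two scalar weights. Let $a$ weigh a shared feature, and let $b$ weigh a feature whose sign is random at test time. The training cost is $\frac12(1+a+b)^2$ and the test cost is $\frac12(1+a)^2+\frac12b^2$. Gradient descent gives $a$ and $b$ equal updates, so $a-b$ never changes. A convergent run ends where $1+a+b=0$. Starting from zero, these two facts force $a=b=-\frac12$, with test cost $\frac14$. We apply the same reasoning with one copy of $b$ for each level.

### 2.1 What Does Gradient Descent Preserve?

The underlying principle is standard. In a linear model, gradient descent stays in the translate of the data span that passes through its initialization (see Gunasekar et al., 2018, Section 2.1). Song et al. also observe that components outside the range of the Hessian do not move. Kunin et al. (2021) describe conserved sums of parameters as consequences of translation symmetries of the loss, and our invariant is of this kind.

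The closest related calculation is due to Ranade and Sahai (2026). They study scalar regression with one shared coordinate and mutually orthogonal nuisance components. For predictors in the training span, they write the shared weight as a multiple of the sum of the per-example coefficients, and obtain exact errors by elementary algebra. That relation corresponds to the scalar, zero-initialization case of our invariant.

Our contribution is the observation that the matrix invariant, taken at an arbitrary initialization, yields both terms of the theorem of Song et al. at once. The proof invokes no result from any of these papers.

### 2.2 Notation

We write $\|\cdot\|$ for the Frobenius norm and $I$ for the $n\times n$ identity. The set of $p\times n$ matrices with orthonormal columns is $O(p,n)$, and $O(p)=O(p,p)$.

### 2.3 Setup

All levels share a matrix $W_c\in O(n)$, and an individual level is a matrix $V\in O(p,n)$. At a state $s\sim\mathcal N(0,I)$, the agent observes $W_cs$ and $Vs$. A policy $K=[A\;\;B]$, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$, moves the state to $s+AW_cs+BVs$. Its cost is half the expected squared length of the new state:

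$$
C(K;V)=\tfrac12\|I+AW_c+BV\|^2 .
$$

Let $m\ge1$ and $mn\le p$. The training levels $W_1,\dots,W_m$ are consecutive blocks of $n$ columns of an orthogonal matrix

$$
W=[\,W_1\;\cdots\;W_m\;\;W_\perp\,]\in O(p).
$$

The block $W_\perp$ has $p-mn$ columns and may be empty. The training and population costs are

$$
C_m(K)=\frac1m\sum_{i=1}^m C(K;W_i),\qquad C(K)=\mathbb E_{V\sim\mathrm{Unif}(O(p,n))}\,C(K;V).
$$

Gradient descent with step size $\eta>0$ is the iteration $K_{t+1}=K_t-\eta\nabla C_m(K_t)$.

## 3 Gradient Dynamics in the One-Step LQR

We describe a policy by the coordinates

$$
X=I+AW_c,\qquad Y_i=BW_i\quad(1\le i\le m),\qquad Y_\perp=BW_\perp .
$$

Equivalently,

$$
[\,X-I\;\;\;Y_1\;\cdots\;Y_m\;\;\;Y_\perp\,]=K\begin{bmatrix}W_c&0\\0&W\end{bmatrix}. \tag{1}
$$

This is an orthogonal change of basis followed by a translation. Gradient descent in $K$ is therefore gradient descent in these coordinates, with the same step size. We begin by rewriting the costs. The second formula below is the population cost found by Song et al., expressed in the new coordinates.

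**Proposition 1.** *For every policy $K$,*

$$
C_m(K)=\frac1{2m}\sum_{i=1}^m\|X+Y_i\|^2,\qquad
C(K)=\frac12\|X\|^2+\frac n{2p}\Big(\sum_{i=1}^m\|Y_i\|^2+\|Y_\perp\|^2\Big).
$$

*Proof.* The first formula is the definition of $C_m$. For the second, each column $v$ of a uniform $V$ is a uniform unit vector, so $\mathbb E v=0$ and $\mathbb E\,vv^{\mathsf T}=I_p/p$. Hence $\mathbb E\|X+BV\|^2=\|X\|^2+\frac np\|B\|^2$. Finally, $\|B\|^2=\|BW\|^2=\sum_i\|Y_i\|^2+\|Y_\perp\|^2$. ∎

### 3.1 Generalization Gap with Finitely Many Levels

By Proposition 1, the optimal population cost is zero, so $C(K)$ is itself the generalization error of $K$.

**Theorem 1** (Song et al., 2020, here with fixed levels). *Fix $W_c\in O(n)$, $W\in O(p)$ and an integer $m$ with $1\le m\le p/n$. Let $K_0$ have independent $\mathcal N(0,\psi^2)$ entries, and take $\eta>0$ small enough that gradient descent converges. Its limit $K_\infty$ satisfies $\mathbb E[C(K_\infty)]=E_1+E_2$, where*

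$$
E_1=\frac n2+\frac{m^2n}{2(m+1)^2}+\frac{n^2m}{2p(m+1)^2}-\frac{mn}{m+1},\qquad
E_2=\frac{\psi^2n^2}{2}\left(\frac{m+2}{m+1}-\frac{m^2}{m+1}\,\frac np\right).
$$

*Moreover, $E_1$ is the population cost of the minimum-norm stationary point of $C_m$, and $E_2$ is the additional cost due to the random initialization.*

In the original statement, $n$ divides $p$, and $W_c$ and $W$ are drawn uniformly and independently of $K_0$. That version follows by conditioning on $W_c$ and $W$.

### 3.2 Proof of Theorem 1

**The conservation law.** By Proposition 1, a gradient step is the simultaneous update

$$
X\leftarrow X-\frac\eta m\sum_{i=1}^m(X+Y_i),\qquad
Y_i\leftarrow Y_i-\frac\eta m(X+Y_i),\qquad
Y_\perp\leftarrow Y_\perp. \tag{2}
$$

The change in $X$ is the sum of the changes in the $Y_i$. Thus

$$
S:=X-\sum_{i=1}^mY_i\qquad\text{and}\qquad Y_\perp
$$

are constant throughout training.

**The limit.** By (2), a point is stationary exactly when $Y_i=-X$ for all $i$. In that case $S=(m+1)X$. Substituting $X=-Y_i=S/(m+1)$ into Proposition 1 shows that, at every stationary point,

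$$
C(K)=\frac{1+mn/p}{2(m+1)^2}\,\|S\|^2+\frac n{2p}\,\|Y_\perp\|^2. \tag{3}
$$

The limit $K_\infty$ is a fixed point of the continuous map (2), so it is stationary. Its cost is therefore (3), evaluated at the *initial* values of $S$ and $Y_\perp$.

**The expectation.** By (1) and the rotation invariance of the Gaussian, the initial entries of $X-I,Y_1,\dots,Y_m,Y_\perp$ are independent $\mathcal N(0,\psi^2)$ variables. So $S$ is $I$ plus $m+1$ independent centered $n\times n$ matrices, and

$$
\mathbb E\|S\|^2=n+(m+1)n^2\psi^2,\qquad \mathbb E\|Y_\perp\|^2=n(p-mn)\psi^2 .
$$

Inserting these into (3) gives

$$
\mathbb E[C(K_\infty)]=\frac{n\,(1+mn/p)}{2(m+1)^2}+\frac{\psi^2n^2}{2}\left(\frac{1+mn/p}{m+1}+1-\frac{mn}p\right). \tag{4}
$$

The first term is $E_1$, because $\frac1{(m+1)^2}=1-\frac{2m}{m+1}+\frac{m^2}{(m+1)^2}$. The second is $E_2$, because $\frac m{m+1}-m=-\frac{m^2}{m+1}$.

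**The minimum-norm point.** Each pair $(S,Y_\perp)$ occurs at exactly one stationary point. By (1), that point has

$$
\|K\|^2=\|X-I\|^2+m\|X\|^2+\|Y_\perp\|^2=\frac{\|S-I\|^2+mn}{m+1}+\|Y_\perp\|^2 .
$$

The unique minimum is at $(S,Y_\perp)=(I,0)$, where (3) equals $E_1$. These are also the values of the invariants at $K_0=0$. Hence $E_2$ is exactly the expected extra cost of starting at random instead of at zero. ∎

## 4 Conclusion

The generalization error of the one-step LQR comes from two facts:

1. Training preserves $X-\sum_iY_i$ and the unseen weights $Y_\perp$.
2. Fitting the training levels forces $Y_i=-X$.

The conserved matrix $S$ thus ends up divided equally, up to sign, among one shared block and $m$ level-specific blocks. Equation (3) gives the resulting error for every individual initialization. Only two moments of $K_0$ enter afterwards. Since an orthogonal change of basis preserves a covariance of the form $\psi^2\,\mathrm{Id}$, formula (4) also holds for any initialization with centered, uncorrelated entries of variance $\psi^2$.

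## A.1 Admissible Step Sizes

Convergence is a hypothesis of Theorem 1, as it is in the original statement. For completeness, we determine when it holds.

**Proposition 2.** *Gradient descent with $\eta>0$ converges from every initialization if and only if $\eta<2m/(m+1)$.*

*Proof.* Put $R_i=X+Y_i$ and $\bar R=\frac1m\sum_iR_i$. By (2), one step sends $R_i$ to $(1-\eta/m)R_i-\eta\bar R$. It therefore multiplies $\bar R$ by $1-\eta(m+1)/m$ and each $R_i-\bar R$ by $1-\eta/m$.

If $\eta<2m/(m+1)$, both factors lie in $(-1,1)$. The $R_i$ then decay geometrically, so the increments in (2) are summable and the iterates converge.

Otherwise the first factor is at most $-1$. Starting from $K_0=0$, where $\bar R=I$, the matrix $\bar R$ does not tend to zero. Any limit would be stationary and have $\bar R=0$, so no limit exists. ∎
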